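# A ONE-INEQUALITY PROOF OF THE OPTIMALITY OF CONDITIONALLY UNBIASED BOUNDED INFLUENCE ESTIMATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Künsch, Stefanski and Carroll showed that a conditionally centered and Huberized likelihood score minimizes a standardized trace of the asymptotic covariance among conditionally unbiased score functions obeying a bound on the influence, and that it is essentially the only minimizer. We give a simpler proof. It consists of dividing a difference of two squared norms by the Huber weight and taking expectations. As in the original theorem, the centering function and the standardizing matrix are assumed to exist, and the score functions are assumed regular, so that the unbiasedness equation can be differentiated. The proof solves no auxiliary minimization problem and needs no second moments of the likelihood score. It also gives an exact formula for the loss incurred by any competitor. Generalized linear models with canonical link are a special case.

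Key Words and Phrases: Bounded Influence, Conditional Fisher Consistency, Generalized Linear Models, Huber Weights, Robust Regression.

## 1. INTRODUCTION

Let an explanatory vector $x$ have distribution $F$, and let the response $y$ have conditional distribution $P_\theta(dy\mid x)$, with $\theta\in\mathbb R^p$ and likelihood score $\ell=\ell(y,x,\theta)$. An M-estimator is a root of $\sum_i\psi(y_i,x_i,\theta)=0$, where $\psi$ takes values in $\mathbb R^p$. The score function $\psi$ is *conditionally unbiased* if

$$E_\theta\{\psi(y,x,\theta)\mid x\}=0\quad\text{for all }\theta\text{ and }x. \tag{1.1}$$

From now on $\theta$ is fixed, $E$ stands for $E_\theta$, and arguments are mostly suppressed. The influence function and the asymptotic covariance matrix are

$$IC_\psi=D(\psi)^{-1}\psi,\qquad V(\psi)=E(IC_\psi IC_\psi^T), \tag{1.2}$$

where

$$D(\psi)=-\frac{\partial}{\partial\beta}E_\theta\,\psi(y,x,\beta)\Big|_{\beta=\theta}. \tag{1.3}$$

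We call $\psi$ *regular* if $D(\psi)$ is nonsingular and

$$D(\psi)=E(\psi\ell^T), \tag{1.4}$$

the expectation converging absolutely. Equation (1.4) is the differentiated form of (1.1). It is the standard regularity assumption of this theory and also underlies the original proof. In section 3 we derive it from mild conditions and show that the theorem is false if regularity is dropped.

The main result of Künsch, Stefanski and Carroll (1989), Theorem 3.2 in the manuscript version, identifies the optimal conditionally unbiased $\psi$ under a bound on $IC_\psi$. Their Theorem 3.1 is its specialization to generalized linear models. For the proof they refer to Theorem 1 of Stefanski, Carroll and Ruppert (1986), adding the observation that a conditionally unbiased score is orthogonal to functions of $x$. The underlying method goes back to Hampel (1968); see Hampel, Ronchetti, Rousseeuw and Stahel (1986, Sec. 4.3). One rewrites the criterion, up to a constant, as a mean squared distance from a linear transform of the centered likelihood score. One then standardizes, finds the nearest point of a ball, and identifies the result with the proposed estimator.

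A second route uses Lagrange multipliers in function space; see Rieder (1994, Ch. 5) and Kohl, Ruckdeschel and Rieder (2010, Sec. 3.2). Gillberg and Gustafsson (2026, Theorem 2) report a direct proof for the one-dimensional Gumbel location model, in an appendix which we have not been able to compare with the present argument.

Our proof replaces the auxiliary minimization by a check of sign. Where the Huber weight is below one, the proposed influence function has the largest permitted norm. Dividing the competitor's excess squared norm by the weight can therefore only decrease it. The same division undoes the Huberization, and what remains is a square plus a term with mean zero.

The ingredients are classical. The sign argument is that of the Neyman–Pearson lemma, the vanishing cross term is that of the Gauss–Markov theorem, and the conditioning step is due to Künsch et al. (1989). What we contribute is the short route through them. Section 2 contains the theorems and their complete proofs. Sections 3 and 4 only discuss the assumptions.

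## 2. GENERALIZED LINEAR MODELS AND GENERAL REGRESSION MODELS

We begin with the canonical model

$$P_\theta(dy\mid x)=\exp\{y\,x^T\theta-G(x^T\theta)-S(y)\}\,\mu(dy), \tag{2.1}$$

for which $\ell=\{y-g(x^T\theta)\}x$ with $g=G'$. Let $H_a(t)=\max\{-a,\min(t,a)\}$. For $a>0$ let $\gamma(\eta,a)$ be a measurable choice of root, for instance the smallest, of

$$\int H_a\{y-g(\eta)-\gamma\}\exp\{y\eta-G(\eta)-S(y)\}\,\mu(dy)=0. \tag{2.2}$$

A root exists because the integral is continuous in $\gamma$ and tends to $\pm a$ as $\gamma\to\mp\infty$. Given $b>0$ and a positive definite matrix $B$, the score function of Künsch et al. (1989) is

$$\psi_{cond}=H_a\{y-g(x^T\theta)-\gamma(x^T\theta,a)\}\,x,\qquad a=b/(x^TB^{-1}x)^{1/2}, \tag{2.3}$$

with $\psi_{cond}=0$ at $x=0$.

**THEOREM 2.1:** In the model (2.1), suppose that (2.3) is regular and that $E(\psi_{cond}\psi_{cond}^T)=B$. Put $V_0=V(\psi_{cond})$. Over the regular, conditionally unbiased $\psi$ with

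$$\sup_{y,x}\ IC_\psi^T\,V_0^{-1}\,IC_\psi\le b^2, \tag{2.4}$$

the minimum of $\operatorname{tr}\{V(\psi)V_0^{-1}\}$ is attained by $\psi_{cond}$.

We deduce this from the main theorem, in which the form of $P_\theta(dy\mid x)$ plays no part.

**THEOREM 2.2:** Given $b>0$, a vector function $c=c(x,\theta)$ and a positive definite matrix $B=B(\theta)$, let

$$\psi_{cond}=w\,(\ell-c),\qquad w=\min\Big(1,\ b\big/\{(\ell-c)^TB^{-1}(\ell-c)\}^{1/2}\Big), \tag{2.5}$$

with $w=1$ where $\ell=c$. Suppose that $\psi_{cond}$ is regular and conditionally unbiased, and that $E(\psi_{cond}\psi_{cond}^T)=B$. Put $V_0=V(\psi_{cond})$. Then $\psi_{cond}$ satisfies (2.4), and every regular, conditionally unbiased $\psi$ satisfying (2.4) has

$$\operatorname{tr}\{V(\psi)V_0^{-1}\}\ \ge\ p=\operatorname{tr}\{V(\psi_{cond})V_0^{-1}\}.$$

Equality holds if and only if $\psi=M\psi_{cond}$ almost surely for a constant nonsingular matrix $M$.

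**PROOF OF THEOREM 2.2:** Write $\langle u,v\rangle=u^TV_0^{-1}v$ and $\|u\|^2=\langle u,u\rangle$. Let

$$D=D(\psi_{cond}),\qquad h=IC_{\psi_{cond}}=wD^{-1}(\ell-c),\qquad k=IC_\psi,\qquad \delta=k-h.$$

Since $V_0=D^{-1}BD^{-T}$, we have $\|h\|^2=\psi_{cond}^TB^{-1}\psi_{cond}$. By (2.5) this is at most $b^2$, and it equals $b^2$ where $w<1$. Thus $\psi_{cond}$ satisfies (2.4), and at every point either $w=1$ or $\|k\|^2-\|h\|^2\le0$. Because $0<w\le1$, in both cases

$$\|k\|^2-\|h\|^2\ \ge\ \frac{\|k\|^2-\|h\|^2}{w}\ =\ \frac{\|\delta\|^2}{w}+2\langle\delta,D^{-1}\ell\rangle-2\langle\delta,D^{-1}c\rangle. \tag{2.6}$$

Take expectations, first given $x$ and then over $x$. The last term drops out at the first step, because $\delta$ is bounded, $E(\delta\mid x)=0$, and $c$ is a function of $x$. The term before it drops out at the second step, because (1.4) gives $E(\delta\ell^T)=I-I=0$. Hence

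$$\operatorname{tr}\{V(\psi)V_0^{-1}\}-p\ =\ E\|k\|^2-E\|h\|^2\ \ge\ E(\|\delta\|^2/w)\ \ge\ 0. \tag{2.7}$$

If the left side vanishes, then $\delta=0$, that is $\psi=D(\psi)D^{-1}\psi_{cond}$, almost surely. Conversely, $\psi=M\psi_{cond}$ gives $D(\psi)=MD$ by (1.4), so that $k=h$ almost surely. □

**PROOF OF THEOREM 2.1:** Take $c=\gamma(x^T\theta,a)\,x$, with $c=0$ at $x=0$. For $x\ne0$ we have $\ell-c=dx$, where $d=y-g(x^T\theta)-\gamma(x^T\theta,a)$, so that $w=\min(1,a/|d|)$ and $w(\ell-c)=H_a(d)x$. Thus (2.3) is of the form (2.5). It is conditionally unbiased by (2.2), and Theorem 2.2 applies. □

**REMARKS:**

i) The two sides of the inequality in (2.6) differ by exactly $(w^{-1}-1)(b^2-\|k\|^2)$. Retaining this term gives

$$\operatorname{tr}\{V(\psi)V_0^{-1}\}-p=E\{\|\delta\|^2/w\}+E\{(w^{-1}-1)(b^2-\|k\|^2)\}. \tag{2.8}$$

A competitor pays once for differing from $h$, and once for staying below the bound where $h$ attains it. In the Lagrangian approach, $w^{-1}-1$ would be the multiplier of the pointwise constraint.

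ii) The nearest-point argument can itself be shortened by using the obtuse-angle property of projection onto a convex set, which here reads $\langle\delta,h\rangle\ge\langle\delta,h\rangle/w$. That yields (2.7) with the smaller remainder $E\|\delta\|^2$. Inequality (2.6) is sharper and uses no property of projections, not even the Cauchy–Schwarz inequality.

iii) As in Künsch et al. (1989), it follows that the covariance cannot be improved uniformly. Let $\psi$ be regular and conditionally unbiased, with $\sup IC_\psi^TV(\psi)^{-1}IC_\psi\le b^2$ and $V(\psi)\le V_0$. Then $V_0^{-1}\le V(\psi)^{-1}$, so (2.4) holds. The trace is at most $p$, and hence $k=h$ almost surely.

iv) If $c$ is a constant vector and (1.1) is replaced by $E\psi=0$ throughout, the same proof gives the unconditional theorem of Stefanski et al. (1986).

## 3. THE ROLE OF REGULARITY

Some link between $\psi(\cdot,\theta)$ and $\psi(\cdot,\beta)$ for nearby $\beta$ is indispensable. To see this, multiply $\psi_{cond}$ by $1/2$ at the single parameter value $\theta$. Neither (1.1) nor the function differentiated in (1.3) changes. The influence function in (1.2) is halved, however, and the criterion falls to $p/4$. The following standard lemma shows that little is needed to exclude such behavior.

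**LEMMA 3.1:** Let $P_\beta(dy\mid x)$ have density $f_\beta$ with respect to $\mu$. Assume that $E|\ell|<\infty$ and

$$\iint|f_\beta-f_\theta-(\beta-\theta)^T\ell f_\theta|\,d\mu\,dF=o(|\beta-\theta|).$$

Let $\psi_\beta=\psi(\cdot,\cdot,\beta)$ be conditionally unbiased and uniformly bounded for $\beta$ near $\theta$, and let $\psi_\beta\to\psi_\theta$ in probability as $\beta\to\theta$. Then the derivative (1.3) exists and (1.4) holds.

**PROOF:** Since $E_\beta\psi_\beta=0$,

$$-E_\theta\psi_\beta=\iint\psi_\beta(f_\beta-f_\theta)\,d\mu\,dF=E(\psi_\beta\ell^T)(\beta-\theta)+o(|\beta-\theta|).$$

By dominated convergence, $E(\psi_\beta\ell^T)\to E(\psi_\theta\ell^T)$. □

For $\psi_{cond}$, nonsingularity of $D$ follows from (1.4) and the other hypotheses of Theorem 2.2. Indeed, conditioning on $x$ shows that for $v\ne0$,

$$v^TDv=E\{(v^T\psi_{cond})^2/w\}\ge v^TBv>0.$$

## 4. EXAMPLE

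**Example 4.1: Logistic Regression with a Heavy-Tailed Design.** Let $p=1$, $\theta=0$ and $b>1$. Suppose that $P(x=0)=0$, $E|x|<\infty$ and $Ex^2=\infty$. With $\pi=1/(1+e^{-x\beta})$, the score (2.3) at the parameter value $\beta$ is

$$(y-\pi)\,x\,\min\Big(1,\ \frac{bB^{1/2}}{|x|\max(\pi,1-\pi)}\Big).$$

At $\theta=0$ the equation for $B$ reads $E\min\{x^2/(4B),b^2\}=1$. It has a root, since its left side moves continuously from $b^2$ to $0$ as $B$ increases. Hold $B$ at this root. The score is then bounded and continuous in $\beta$, and $|\partial\pi/\partial\beta|\le|x|/4$. Lemma 3.1 therefore applies, and so does Theorem 2.1.

Here we may take $c=0$, and $E(\ell-c)^2=\infty$. The mean squared distance $E\|k-D^{-1}(\ell-c)\|^2$ of the classical argument is thus infinite for every bounded $k$, and that argument has to be rearranged before it can be used. All terms in (2.7) and (2.8) are finite.

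## 5. CONCLUSIONS

For regular score functions, the optimality and uniqueness of the conditionally unbiased bounded influence estimator follow from the single inequality (2.6). The only property of the Huber weight involved is that it falls below one only where the bound on the influence is attained. The existence of $B$, and of $c$ in general models, remains a hypothesis, as it is in the original theorem.
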